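# COUNTING TRUE AND SPURIOUS HOPF POINTS IN GAUSSIAN FAMILIES OF MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equations solved by direct methods for Hopf bifurcation have two kinds of roots: Hopf points, with eigenvalues $\pm i\omega$, and neutral saddles, with real eigenvalues $\pm\lambda$. In this paper, both kinds are counted. For an $n\times n$ pencil $A+tB$ with independent standard normal entries, the expected numbers are asymptotic to $\pi n/8$ and $\pi^2n/16$, so the spurious roots predominate by the factor $\pi/2$. The limits and the distribution of the frequencies are also found for Gaussian families with a damping term. For even $n$, a pencil with $n(n-1)/2$ Hopf points is constructed.

## 1. Introduction

A direct method locates a Hopf point by adding a condition on the Jacobian matrix $J$ to the steady state equations. In [3], the condition is that $J^2+kI$ has rank deficiency two, where $k$ is an additional unknown. A root with $k>0$ gives the eigenvalues $\pm i\sqrt k$. A root with $k<0$ is a *neutral saddle*, at which there is no bifurcation. When Xiao and Chu [14] applied their nonmonotone Newton algorithm to this formulation, several runs ended at a negative $k$, and they altered their line search to discourage this. We ask what proportion of the roots are of the wrong kind in the first place.

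We consider the random family

$$J(\theta)=A\cos\theta+B\sin\theta-\mu I,\qquad 0\le\theta<\pi,\qquad \mu=s\sqrt n, \tag{1}$$

where $A$ and $B$ are $n\times n$ matrices with independent standard normal entries, and the damping $s\in[0,1)$ is fixed. A *root* is a real pair $(\theta,k)$, $k\ne0$, for which both of $\pm\sqrt{-k}$ are eigenvalues of $J(\theta)$. Let $N_n^+$ and $N_n^-$ be the numbers of roots with $k>0$ and $k<0$. When $s=0$, these are almost surely the numbers of Hopf points and neutral saddles of the pencil $A+tB$, $t\in\mathbb R$. For this case we shall prove that

$$\mathbb E N_n^+\sim\frac{\pi}{8}\,n,\qquad \mathbb E N_n^-\sim\frac{\pi^2}{16}\,n\qquad(n\to\infty). \tag{2}$$

Theorem 3.1 gives the limits for every $s\in[0,1)$. In expectation and for large $n$, neutral saddles form the majority when $s\le1/2$, and Hopf points do when $s\ge3/5$.

The closest earlier result is that of Edelman, Kostlan and Shub [5], who showed that the same pencil has a *zero* eigenvalue at about $\sqrt{\pi n/2}$ values of $t$ on average. For the Hopf condition, the only general count known to us is the bound $n(n-1)/2$, which comes from the degree of the bialternate product determinant [8]. Albers and Sprott [1] used random matrices for a different question, the likely type of the first bifurcation of a map.

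The count depends on how fast eigenvalues move, and hence on their condition numbers. The distribution of one condition number was found by Fyodorov [7] and Bourgade and Dubach [2], and its universality by Osman [10]. These results cover complex matrices and real eigenvalues of real matrices. They do not give (2), which involves a *pair* of eigenvalues of a real matrix with a prescribed sum. The limit law for such a pair is our main task.

An exact formula for the expected number of roots is derived in Section 2, and its limit in Section 3. Section 4 contains examples, including one which attains the degree bound.

Throughout, $\|\cdot\|$ is the Frobenius norm and $m=n-2\ge 3$. A matrix is called Gaussian if its entries are independent and standard normal. The letter $c$ denotes positive constants independent of $n$, and $e_m(x)=\sum_{j=0}^m x^j/j!$.

## 2. The expected number of roots

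We first describe the quantities which enter the formula. For $k=\pm r^2$ with $r>0$, and for an $m\times m$ matrix $C$, put

$$z_1=\mu+\sqrt{-k},\qquad z_2=\mu-\sqrt{-k},\qquad p(C)=\det(z_1I-C)\det(z_2I-C),$$

where $\sqrt{-k}$ is $r$ or $ir$. The traceless part of a Gaussian $2\times2$ matrix is

$$T=\begin{pmatrix}t_1&t_2+t_3\\ t_2-t_3&-t_1\end{pmatrix},$$

with independent normal $t_j$ of variance $1/2$. Here $q=t_1^2+t_2^2$ is exponential with mean one. Therefore $\det T=t_3^2-q$ has the density

$$g(-r^2)=2^{-1/2}e^{-r^2},\qquad g(r^2)=2^{-1/2}e^{r^2}\operatorname{erfc}(\sqrt2\,r).$$

Let $\mathbb E_k$ denote expectation when $T,W,C$ are independent and distributed as follows:

(a) $T$ is conditioned on $\det T=k$;

(b) $W$ is a Gaussian $2\times m$ matrix;

(c) $C$ has density proportional to $|p(C)|e^{-\|C\|^2/2}$.

Let $X$ solve the Sylvester equation

$$(\mu I+T)X-XC=W. \tag{3}$$

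With $k=\pm r^2$ and a Gaussian $m\times m$ matrix $G$, define

$$\nu_n^\pm(r)=\frac{\sqrt2\,r\,e^{-\mu^2}g(k)}{m!}\,\mathbb E|p(G)|,\qquad v_n^\pm(r)=\mathbb E_k\sqrt{2+\|X\|^2}.$$

The first quantity measures how often the pair $z_1,z_2$ occurs in a Gaussian spectrum. The second measures how fast its sum changes.

**LEMMA 2.1.** *For every measurable $\psi\ge0$,*

$$\mathbb E\sum_{\text{roots},\ \pm k>0}\psi\big(\sqrt{|k|}\big)=\int_0^\infty\psi(r)\,\nu_n^\pm(r)\,v_n^\pm(r)\,dr. \tag{4}$$

PROOF. If a matrix $M$ has an invariant plane $V$, then in an adapted orthonormal basis it takes the form

$$\begin{pmatrix}\Lambda&W\\0&C\end{pmatrix}.$$

Turning $V$ changes the zero block by $Y\Lambda-CY$ to first order. Hence, as in [4],

$$dM=|p(C)|\,dV\,d\Lambda\,dW\,dC,$$

where $p$ is formed with the eigenvalues of $\Lambda$. The Grassmannian of planes has volume $(2\pi)^m/m!$, and the zero block contributes $(2\pi)^{-m}$ to the Gaussian density. Thus a sum over the invariant planes of a Gaussian matrix is averaged by taking $\Lambda,W,C$ independent and Gaussian, and inserting the weight

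$$|p(C)|/m!. \tag{5}$$

Let $M(\theta)=J(\theta)+\mu I$, and let $\mathcal H$ be the semialgebraic set of matrices having an invariant plane with $\operatorname{tr}\Lambda=2\mu$. The members of $\mathcal H$ with a multiple eigenvalue, or with two such planes, form a set of dimension at most $n^2-2$. The curve $M(\theta)$ almost surely avoids this set, and the roots are then its intersections with $\mathcal H$.

Near any remaining point, $\mathcal H$ is a level set of the smooth function $M\mapsto\operatorname{tr}\Lambda$. The gradient of this function is the transpose of the spectral projector

$$\begin{pmatrix}I&X\\0&0\end{pmatrix},\qquad \Lambda X-XC=W,$$

and has norm $\sqrt{2+\|X\|^2}$.

The matrices $M(\theta)$ and $M'(\theta)$ are independent and Gaussian. The map $(\theta,M,M')\mapsto(A,B)$, with $M\in\mathcal H$, has as its Jacobian the absolute value of the component of $M'$ normal to $\mathcal H$. This has mean $\sqrt{2/\pi}$. By the area formula, the left side of (4) is $\pi\sqrt{2/\pi}=\sqrt{2\pi}$ times the integral of $\psi$ against the Gaussian surface measure on the corresponding part of $\mathcal H$.

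The surface element is $\sqrt{2+\|X\|^2}\,dM/d(\operatorname{tr}\Lambda)$. For Gaussian $\Lambda$, the trace is independent of the traceless part and has density $e^{-\mu^2}/(2\sqrt\pi)$ at $2\mu$. Inserting (5), conditioning on $k$ and using $|dk|=2r\,dr$, we obtain (4). ∎

For $\nu_n^-$ we shall use the following known result. It is due to Forrester and Nagao [6] for even $n$, and to Sommers and Wieczorek [13] for all $n$.

**THEOREM 2.1.** *Let $K=K_0+K_1$, where*

$$K_0(x,y)=\frac{e^{-(x^2+y^2)/2}e_m(xy)}{\sqrt{2\pi}},\qquad K_1(x,y)=\frac{x^{m+1}e^{-x^2/2}}{\sqrt{2\pi}\,m!}\int_0^yu^me^{-u^2/2}du .$$

*For $x<y$, the two-point density of the real eigenvalues of a Gaussian $n\times n$ matrix is*

$$R(x,y)=K(x,x)K(y,y)-K(x,y)K(y,x)+(y-x)K_0(x,y)\Big(\frac12-\int_x^yK(u,y)\,du\Big). \tag{6}$$

## 3. Asymptotic analysis

In this section, we find the limits of the two factors in (4). We write $r=\rho\sqrt n$, and

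$$E=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\ \ (k>0),\qquad E=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\ \ (k<0),\qquad L=sI+\rho E.$$

The matrix $L$ is normal. Its eigenvalues are $\lambda_j=z_j/\sqrt n$, and $|\lambda_1|\ge\max\{|\lambda_2|,\rho\}$.

We begin with the first factor, whose limit inside the unit disc is the same for both kinds of root.

**LEMMA 3.1.**

(a) *$\nu_n^\pm(r)\le c\min\{1,r\}$ for all $r>0$.*

(b) *If $\rho>0$ is fixed and $|\lambda_1|<1$, then $\nu_n^\pm(\rho\sqrt n)\to(2\pi)^{-1/2}$.*

(c) *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\nu_n^\pm(r)\le c_\varepsilon e^{-|z_1|^2/c_\varepsilon}$ whenever $|\lambda_1|\ge1+\varepsilon$.*

PROOF. Let $Q(x)=e^{-x^2}e_m(x^2)$, the probability that a Poisson variable of mean $x^2$ is at most $m$. Let $\chi_n$ be the probability density on $[0,\infty)$ proportional to $x^{n-1}e^{-x^2/2}$. Stirling's formula and the Poisson tail bounds give the following facts:

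- $\chi_n(x)\le c$ and $x\chi_n(x)\le c\sqrt n$;
- $1-Q(x)$ and $\chi_n(x)$ are exponentially small in $n$ for $0\le x\le(1-\varepsilon)\sqrt n$;
- $Q(x)$ and $\chi_n(x)$ are exponentially small in $x^2$ for $x\ge(1+\varepsilon)\sqrt n$.

(i) ($k>0$): Distinct principal minors of $G$ are orthogonal in mean square, so $\mathbb E|p(G)|=m!\,e_m(|z_1|^2)$. Hence

$$\nu_n^+(r)=re^{2r^2}\operatorname{erfc}(\sqrt2\,r)\,Q(|z_1|).$$

The factor in front of $Q$ is at most $\min\{r,(2\pi)^{-1/2}\}$, and tends to $(2\pi)^{-1/2}$ as $r\to\infty$. All three assertions follow.

(ii) ($k<0$): The ordered real eigenvalues of a Gaussian $2\times2$ matrix have density $re^{-\mu^2-r^2}/\sqrt{2\pi}$ at $(\mu-r,\mu+r)$. By (5),

$$\nu_n^-(r)=\sqrt{2\pi}\,R(\mu-r,\mu+r).$$

For $t\ge0$ we have $0\le e_m(t)\le e^t$ and $|e_m(-t)|\le e^{-t}+t^{m+1}/(m+1)!$. Together with Stirling's formula, these give the first of the bounds

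$$|K_0(x,y)|\le e^{-(x-y)^2/2}+\frac{c}{\sqrt n}\chi_n(|x|)\chi_n(|y|),\qquad |K_1(x,y)|\le\tfrac12\chi_n(|x|). \tag{7}$$

The second follows by extending the integral in $K_1$ to infinity.

Consequently $K_0$, $K$, $\int|K(u,y)|\,du$ and $\partial_yK(x,y)=(x-y)K_0(x,y)$ are uniformly bounded. Substitution in (6) gives $R(x,y)\le c\min\{1,y-x\}$, which is (a).

Under the assumptions of (b), (7) shows that (6) equals $Q(x)Q(y)/(2\pi)+o(1)$, and this tends to $1/(2\pi)$.

For (c), each term of (6) contains a factor $K(y,\cdot)$ or $K_0(x,y)$, with $y=z_1$. By the Cauchy–Schwarz inequality and (7), that factor is at most $\sqrt{Q(y)}+\chi_n(y)$ in modulus. The product of the other factors is at most $cy$. ∎

Next we bound the second factor in (4) and remove the non-normal part of $T$. The use of the distance from one column to the span of the others is borrowed from [12].

**LEMMA 3.2.** *Let $X_0$ solve (3) with $T$ replaced by $rE$. Then, uniformly in $k\neq0$,*

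$$\mathbb E_k\|X_0\|^{3/2}\le cn^{3/4},\qquad \big|v_n^\pm(r)-\mathbb E_k\|X_0\|\big|\le\sqrt2+\frac{c\sqrt n}{r}.$$

PROOF. We first show that, for a real unit row vector $w$ and $j=1,2$,

$$\mathbb E_k\|w(z_jI-C)^{-1}\|^{3/2}\le c. \tag{8}$$

By orthogonal invariance, we may take $w=(1,0,\dots,0)$. Fix all columns of $C$ except the first. Let $\ell_j$ be the component of the first column of $z_jI-C$ along a unit normal to its other columns. Then $\|w(z_jI-C)^{-1}\|=1/|\ell_j|$, and $|p(C)|$ is a fixed multiple of $|\ell_1\ell_2|$. By symmetry it suffices to prove

$$\mathbb E\big[|\ell_1|^{-1/2}|\ell_2|\big]\le c\,\mathbb E|\ell_1\ell_2| \tag{9}$$

for a Gaussian first column.

If $k>0$, then $|\ell_1|=|\ell_2|$ and $\mathbb E|\ell_1|^2\ge1$, so (9) follows from Jensen's inequality.

If $k<0$, each $\ell_j$ is real and normal, with variance one and some mean $a_j$. Hölder's inequality bounds the left side of (9) by

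$$(\mathbb E|\ell_1|^{-3/4})^{2/3}(\mathbb E|\ell_2|^3)^{1/3}\le c(1+|a_2|).$$

Each event $|\ell_j|\ge(1+|a_j|)/10$ has probability at least $3/4$. Hence $\mathbb E|\ell_1\ell_2|\ge(1+|a_2|)/200$, and (9) holds again.

It follows from (8) that $\Theta=\sum_j\|W(z_jI-C)^{-1}\|$ satisfies $\mathbb E_k\Theta^{3/2}\le cn^{3/4}$. The solution of (3) is

$$X=\tfrac12\Big(I+\frac{T}{\sqrt{-k}}\Big)W(z_1I-C)^{-1}+\tfrac12\Big(I-\frac{T}{\sqrt{-k}}\Big)W(z_2I-C)^{-1}. \tag{10}$$

For $T=rE$ the two left factors are orthogonal projectors, so $\|X_0\|\le\Theta$. This proves the first assertion.

For the second, let $T_0$ be the skew part of $T$ if $k>0$ and the symmetric part if $k<0$, multiplied by a positive number so that $\det T_0=k$. Then

$$\|T-T_0\|\le2\min\{|t_3|,\sqrt q\}.$$

Given $k<0$, the density of $t_3$ is proportional to $e^{-2t_3^2}$. Given $k>0$, the density of $q$ is proportional to $e^{-2q}(k+q)^{-1/2}$. Thus $\mathbb E_k\|T-T_0\|\le c$.

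By (10), replacing $T$ by $T_0$ changes $X$ by at most $\|T-T_0\|\Theta/(2r)$, whose mean is at most $c\sqrt n/r$. Finally, $T_0$ is orthogonally similar to $rE$ and independent of $(W,C)$, so the norm of the resulting solution is distributed as $\|X_0\|$. ∎

The density of $X_0$ contains the mean of a product of four characteristic polynomials. We evaluate it by the standard method of anticommuting variables, which was applied to Gaussian non-Hermitian matrices in [9].

**LEMMA 3.3.** *Fix $\rho>0$ with $|\lambda_1|<1$. For a positive definite $2\times2$ matrix $S=U^{-1}$, define the $m\times m$ matrices*

$$\Sigma=(I+S)^{-1}\oplus I,\qquad C_0=\sqrt n\,(I+S)^{-1}S^{1/2}LS^{1/2}\oplus0 .$$

*For large $n$,*

$$\mathbb E\,p(C_0+\Sigma^{1/2}G)^2=b_n\det(I+U)^{-4}\Delta_n(U), \tag{11}$$

*where $b_n\ne0$ is independent of $U$, and $\Delta_n$ is a polynomial whose monomials have degrees between $2$ and $8$. The coefficients of $\Delta_n$ converge. For some $c_0>0$, the quadratic part of the limit equals $c_0\det D$ at every symmetric $D$ which commutes with $E$.*

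PROOF. The proof has three parts.

(i) (*Reduction to six complex variables.*) Let $(y_1,y_2,y_3,y_4)=(\lambda_1,\lambda_1,\lambda_2,\lambda_2)$. Write each of the four determinants as a Berezin integral, using $\det M=\int\exp(\xi_a^TM\eta_a)$ for $a=1,\dots,4$. Averaging over $G$ produces the factor

$$\exp\Big\{-\sum_{a<b}(\xi_a^T\Sigma\xi_b)(\eta_a^T\eta_b)\Big\}=\mathbb E\exp\sum_{a<b}\big(\Omega_{ab}\,\xi_a^T\Sigma\xi_b-\overline{\Omega}_{ab}\,\eta_a^T\eta_b\big),$$

where the six $\Omega_{ab}$ are independent standard complex normal variables. Replace $\Omega$ by $\sqrt n\,\Omega$, discard powers of $n$, and put

$$\alpha=\Omega_{12},\quad\beta=\Omega_{34},\quad Y=\begin{pmatrix}\Omega_{13}&\Omega_{14}\\\Omega_{23}&\Omega_{24}\end{pmatrix},\quad|\Omega|^2=|\alpha|^2+|\beta|^2+\|Y\|^2.$$

The Berezin integral factorizes over the blocks of $\Sigma$ and $C_0$. Each of the last $n-4$ coordinates contributes

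$$\Pi=\lambda_1^2\lambda_2^2+\lambda_2^2|\alpha|^2+\lambda_1^2|\beta|^2+\lambda_1\lambda_2\|Y\|^2+|\alpha\beta-\det Y|^2. \tag{12}$$

In the first two coordinates, take $S^{1/2}(I+S)^{-1}\xi_a$ and $S^{1/2}\eta_a$ as new variables. The contribution of these coordinates is then $\det(I+U)^{-4}\Delta(\Omega,U)$, where

$$\Delta=\int\exp\Big\{\sum_a\xi_a^T(y_aI-L+y_aU)\eta_a+\sum_{a<b}\big(\Omega_{ab}\,\xi_a^T(I+U)\xi_b-\overline\Omega_{ab}\,\eta_a^TU\eta_b\big)\Big\}.$$

This polynomial is independent of $n$ and has degree at most $8$ in $U$. Thus (11) holds with

$$\Delta_n(U)=\frac{\int\Delta(\Omega,U)\,\Pi^{n-4}e^{-n|\Omega|^2}d\Omega}{\int\Pi^{n-4}e^{-n|\Omega|^2}d\Omega}. \tag{13}$$

Part (iii) will show that the denominator is nonzero for large $n$.

(ii) (*The lowest order terms in $U$.*) Expand each $\eta_a$ in an orthonormal eigenbasis of $L$, and each $\xi_a$ in the conjugate basis. We take the coordinate basis if $k<0$ and a conjugate pair if $k>0$. Let $u_a$ be the basis vector with eigenvalue $y_a$.

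The four components of the $\eta_a$ along $u_a$ occur only in terms of the exponent which contain $U$, and each such term contains at most two of them. Hence $\Delta$ has no terms of degree less than two in $U$.

In degree two, these four components must be paired with each other. The other components of the $\eta_a$ must then come from $\xi_a^T(y_aI-L)\eta_a$, and the four remaining components of the $\xi_a$ must be paired through $\Omega$. The quadratic part of $\Delta$ is therefore

$$(\lambda_1-\lambda_2)^4\operatorname{Pf}\big[\Omega_{ab}\,\overline{u_a^Tu_b}\big]\operatorname{Pf}\big[\overline\Omega_{ab}\,u_a^TUu_b\big].$$

A symmetric $D$ commuting with $E$ is diagonal if $k<0$ and scalar if $k>0$. At $U=D$ the last expression is

$$16\rho^4|\alpha\beta|^2\det D\quad(k<0),\qquad 16\rho^4|\det Y|^2\det D\quad(k>0). \tag{14}$$

(iii) (*Laplace's method.*) Put $a_1=|\lambda_1|^2+|\alpha|^2$, $a_2=|\lambda_2|^2+|\beta|^2$, $h=\|Y\|^2/2$ and $t=h+(a_1+a_2)/2$. Since $|\det Y|\le h$,

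$$|\Pi|\le a_1a_2+2h(|\lambda_1\lambda_2|+|\alpha\beta|)+h^2\le(\sqrt{a_1a_2}+h)^2\le t^2. \tag{15}$$

Also $|\Omega|^2=2t-|\lambda_1|^2-|\lambda_2|^2$, and $t^2e^{-2t}$ is largest at $t=1$. We determine the points with $t=1$ at which (15) is an equality throughout. At such a point $a_1=a_2$, and all nonzero terms of (12) have the same argument.

If $k<0$ and $h>0$, equality in the middle step forces $|\lambda_1|=|\lambda_2|$. Then $\lambda_2=-\lambda_1\ne0$, and the first and fourth terms of (12) have opposite signs. Hence $h=0$. If $k>0$, the first term of (12) is positive, while $\lambda_1^2$ and $\lambda_2^2$ are not nonnegative real numbers. Hence $\alpha=\beta=0$ and $|\det Y|=h$.

It follows that $|\Pi|e^{-|\Omega|^2}$ attains its maximum exactly on

$$\mathcal M=\begin{cases}\{Y=0,\ |\alpha|^2=1-\lambda_1^2,\ |\beta|^2=1-\lambda_2^2\},&k<0,\\ \{\alpha=\beta=0,\ YY^*=(1-|\lambda_1|^2)I\},&k>0.\end{cases}$$

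On this compact manifold $\Pi=1$, and the phase $F=|\Omega|^2-\log\Pi$ is stationary. We check that its Hessian normal to $\mathcal M$ has positive definite real part.

For $k<0$, the restriction of $F$ to $Y=0$ is $\sum_j(a_j-\log a_j)$ plus a constant. This has a nondegenerate minimum in $(|\alpha|,|\beta|)$. The function $F$ is even in $Y$, with quadratic part

$$(1-\lambda_1\lambda_2)\|Y\|^2+2\operatorname{Re}(\overline{\alpha\beta}\det Y)\ \ge\ (1-\lambda_1\lambda_2-|\alpha\beta|)\|Y\|^2.$$

The last coefficient is positive, because $(1-\lambda_1\lambda_2)^2-|\alpha\beta|^2=4\rho^2$ on $\mathcal M$.

For $k>0$, the restriction to $\alpha=\beta=0$ is $\operatorname{tr}(H-\log H)$ plus a constant, where $H=|\lambda_1|^2I+YY^*$. This has a nondegenerate minimum at $H=I$. The function $F$ is even in $(\alpha,\beta)$, with quadratic part

$$(1-\lambda_2^2)|\alpha|^2+(1-\lambda_1^2)|\beta|^2+2\operatorname{Re}(\overline{\alpha\beta}\det Y),$$

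whose real part is at least $2\rho^2(|\alpha|^2+|\beta|^2)$.

The normal Gaussian integral in Laplace's method is therefore finite and nonzero. It is also constant on $\mathcal M$. Indeed, for unitary $V_1,V_2$, the isometries

$$(\alpha,\beta,Y)\mapsto(\alpha\det V_1,\ \beta\det V_2,\ V_1YV_2^T)$$

preserve $F$ and act transitively on $\mathcal M$. Hence each coefficient in (13) converges to its mean over $\mathcal M$. The factors multiplying $\det D$ in (14) are positive constants there. ∎

We can now obtain the limit law. The first step, a change of variables from $W$ to the solution of the Sylvester equation, has a counterpart for one eigenvalue in [10].

**LEMMA 3.4.** *Fix $\rho>0$ with $|\lambda_1|<1$, and let $\mathcal E_1,\mathcal E_2$ be independent exponential variables with mean one. Under $\mathbb E_k$, with $k=\pm\rho^2n$, the variable $\|X_0\|^2/n$ converges in distribution to*

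$$\frac{2(1-|\lambda_1|^2)}{\mathcal E_1+\mathcal E_2}\quad(k>0),\qquad\frac{1-\lambda_1^2}{2\mathcal E_1}+\frac{1-\lambda_2^2}{2\mathcal E_2}\quad(k<0). \tag{16}$$

PROOF. For fixed $C$, the linear map $X_0\mapsto W$ has Jacobian $|p(C)|$. So the density of $X_0$ is proportional to

$$\int p(C)^2\exp\Big\{-\tfrac12\|C\|^2-\tfrac12\|\sqrt n\,LX_0-X_0C\|^2\Big\}\,dC.$$

This depends only on $S=X_0X_0^T$. Taking $X_0=[S^{1/2},0]$ and completing the square in $C$, we find that it is proportional to

$$\det(I+S)^{-m/2}\exp\Big\{-\frac n2\operatorname{tr}\big[(I+S)^{-1}LSL^T\big]\Big\}\;\mathbb E\,p(C_0+\Sigma^{1/2}G)^2. \tag{17}$$

Lebesgue measure in $X_0$ induces a multiple of $(\det S)^{m/2}d\omega$, where

$$d\omega=(\det S)^{-3/2}dS=(\det U)^{-3/2}dU,\qquad U=S^{-1}.$$

Since $L$ is normal, $L_{12}^2=L_{21}^2$ in every orthonormal basis. Computing in a basis which diagonalizes $U$, we get

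$$\operatorname{tr}\big[(I+S)^{-1}LSL^T\big]=\|L\|^2-\operatorname{tr}\big[U(I+U)^{-1}LL^T\big]+\frac{\|LU-UL\|^2}{2\det U\det(I+U)}. \tag{18}$$

Every positive definite $U$ can be written uniquely as

$$nU=\kappa D+\sqrt{\det D/n}\;Z,\qquad\kappa=\sqrt{1+\zeta^2/n}.$$

Here $D$ is positive definite and commutes with $E$, while $Z$ is symmetric, anticommutes with $E$, and has eigenvalues $\pm\zeta$ with $\zeta\ge0$. In these coordinates,

$$\det U=\frac{\det D}{n^2},\qquad\|X_0\|^2=n\kappa\operatorname{tr}D^{-1},\qquad\frac{\|LU-UL\|^2}{2\det U}=\frac{4\rho^2\zeta^2}{n}.$$

A direct calculation of the Jacobian shows that $d\omega$ is proportional to $\kappa^{-\iota}\,d^\times D\,dZ$, where

- for $k<0$: $D=\operatorname{diag}(\delta_1,\delta_2)$, $d^\times D=d\delta_1d\delta_2/(\delta_1\delta_2)$, $\iota=0$, and $Z$ has one parameter;
- for $k>0$: $D=\delta I$, $d^\times D=d\delta/\delta$, $\iota=1$, and $Z$ has two parameters.

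By (11), (17) and (18), the density of $(D,Z)$ with respect to $d^\times D\,dZ$ is proportional to

$$f_n=\kappa^{-\iota}\,n^2\Delta_n(U)\det(I+U)^{-m/2-4}\exp\Big\{\frac n2\operatorname{tr}\big[U(I+U)^{-1}LL^T\big]-\frac{2\rho^2\zeta^2}{\det(I+U)}\Big\}.$$

For fixed $(D,Z)$ we have $nU\to D$. Lemma 3.3 therefore gives

$$f_n\to c_0\det D\,\exp\Big\{-\tfrac12\operatorname{tr}\big[D(I-LL^T)\big]-2\rho^2\zeta^2\Big\}. \tag{19}$$

To integrate this limit, put $b=\det(I+D)$. We have

$$\operatorname{tr}\big[U(I+U)^{-1}LL^T\big]\le|\lambda_1|^2\log\det(I+U),$$

$$\det(I+D/n)\le\det(I+U)\le(1+\zeta)b,\qquad|n^2\Delta_n(U)|\le c(1+\zeta)^8b^8.$$

Since $(1+x/n)^n$ increases with $n$, we also have $\det(I+D/n)^{-n(1-|\lambda_1|^2)/2}\le cb^{-19}$ for large $n$. Thus

$$|f_n|\le c\,b^{-11}(1+\zeta)^8\exp\Big\{-\frac{2\rho^2\zeta^2}{(1+\zeta)b}\Big\}.$$

The integral of this bound over $Z$ is at most $c/b$, which is integrable with respect to $d^\times D$ on $\{D\ge\varepsilon I\}$. By dominated convergence, the law of $(D,Z)$ conditioned on this set converges to the corresponding conditional law from (19).

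Outside this set, $\|X_0\|^2\ge n/\varepsilon$. By Lemma 3.2, this has probability at most $c\varepsilon^{3/4}$, uniformly in $n$. Letting $\varepsilon\to0$, we conclude that $(D,Z)$ converges in distribution to the law with density proportional to (19).

Under that law, $\delta_j=2\mathcal E_j/(1-\lambda_j^2)$ if $k<0$, and $\delta=(\mathcal E_1+\mathcal E_2)/(1-|\lambda_1|^2)$ if $k>0$. As $\kappa\to1$ in probability, (16) follows. ∎

The main result can now be stated.

**THEOREM 3.1.** *Consider the Gaussian family (1) with fixed $s\in[0,1)$. Define*

$$h^+(\rho)=\frac12\sqrt{1-s^2-\rho^2}\qquad\big(0<\rho<\sqrt{1-s^2}\,\big),$$

$$h^-(\rho)=\frac14\int_0^\pi\sqrt{1-|s+\rho e^{i\phi}|^2}\;d\phi\qquad(0<\rho<1-s),$$

*and let both functions vanish elsewhere. For every bounded measurable $\psi$,*

$$\lim_{n\to\infty}\frac1n\,\mathbb E\sum_{\text{roots},\ \pm k>0}\psi\big(\sqrt{|k|/n}\big)=\int_0^\infty\psi(\rho)\,h^\pm(\rho)\,d\rho. \tag{20}$$

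*In particular,*

$$\frac{\mathbb EN_n^+}{n}\to I^+(s)=\frac\pi8(1-s^2),\qquad\frac{\mathbb EN_n^-}{n}\to I^-(s)=\int_0^{1-s}h^-(\rho)\,d\rho .$$

PROOF. By Lemma 2.1, the quantity under the limit in (20) is

$$\int_0^\infty\psi(\rho)\,\nu_n^\pm(\rho\sqrt n)\,\frac{v_n^\pm(\rho\sqrt n)}{\sqrt n}\,d\rho .$$

Lemma 3.2 gives $v_n^\pm(r)\le c\sqrt n\,(1+1/r)$. By Lemma 3.1(a) and (c), the integrand is uniformly bounded, and it is at most $ce^{-\rho^2/c}$ in modulus for $\rho\ge2$. It tends to zero when $|\lambda_1|>1$. So it remains to find its limit when $|\lambda_1|<1$.

There $\nu_n^\pm\to(2\pi)^{-1/2}$. By Lemma 3.2, the variables $\|X_0\|/\sqrt n$ are uniformly integrable, and $v_n^\pm/\sqrt n$ tends to the mean square root of the variable in (16).

Write $\mathcal E_1=\Gamma\cos^2\phi$ and $\mathcal E_2=\Gamma\sin^2\phi$. Then $\Gamma$ and $\phi$ are independent, $\mathbb E\,\Gamma^{-1/2}=\sqrt\pi/2$, and $\phi$ has density $\sin2\phi$ on $(0,\pi/2)$. For $k>0$, the limit of $\nu_n^+v_n^+/\sqrt n$ is therefore $\frac12\sqrt{1-|\lambda_1|^2}=h^+(\rho)$. For $k<0$, the limit is

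$$\frac12\int_0^{\pi/2}\sqrt{(1-\lambda_1^2)\sin^2\phi+(1-\lambda_2^2)\cos^2\phi}\;d\phi. \tag{21}$$

With $\lambda_{1,2}=s\pm\rho$, the radicand equals $1-|s-\rho e^{2i\phi}|^2$. Hence (21) is $h^-(\rho)$. ∎

REMARK 3.1. When $s=0$, the factors $\nu_n^+$ and $\nu_n^-$ have the same limit, so the excess of neutral saddles is due entirely to the speed of the eigenvalues. Apart from a common factor, the two variables in (16) are then the harmonic and the arithmetic mean of $1/\mathcal E_1$ and $1/\mathcal E_2$.

## 4. Examples

We now evaluate the limits in Theorem 3.1 and compare them with the worst case.

**Example 4.1** The Gaussian Pencil

For $s=0$,

$$h^+(\rho)=\tfrac12\sqrt{1-\rho^2},\qquad h^-(\rho)=\tfrac\pi4\sqrt{1-\rho^2}.$$

Integration gives (2). Neutral saddles account for the limiting fraction $\pi/(\pi+2)\approx0.611$ of the expected number of roots. The fraction is the same in every subinterval of $0<\rho<1$, so restricting the size of $|k|$ to such a range does not improve it.

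**Example 4.2** The Effect of Damping

Applying the concavity of the square root to (21), first pointwise and then to the integral, gives

$$\frac\pi8\Big(\sqrt{1-\lambda_1^2}+\sqrt{1-\lambda_2^2}\Big)\le h^-(\rho)\le\frac\pi4\sqrt{1-s^2-\rho^2}\qquad(0<\rho<1-s).$$

Therefore

$$\frac\pi8\int_{2s-1}^1\sqrt{1-x^2}\,dx\le I^-(s)<\frac\pi4(1-s)\sqrt{1-s^2}.$$

On $0\le s\le1/2$, the integral on the left is concave in $s$ and agrees with $\frac\pi2(1-s)$ at both ends. It is thus at least $\frac\pi2(1-s)>1-s^2$, and $I^-(s)>I^+(s)$. On the other hand,

$$\frac{I^-(s)}{I^+(s)}<2\sqrt{\frac{1-s}{1+s}} .$$

So Hopf points predominate for $s\ge3/5$, and the limiting fraction of spurious roots tends to zero as $s\to1$.

**Example 4.3** A Pencil with $n(n-1)/2$ Hopf Points

Let $n=2l$. Choose affine functions $\omega_1(t),\dots,\omega_l(t)$ such that the functions $\omega_a$ and $\omega_a\pm\omega_b$ ($a<b$) are nonconstant and have distinct zeros. There are then $l(l-1)$ crossings, at which $|\omega_a|=|\omega_b|$ for some $a<b$.

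Put $\sigma_a(t)=\frac12(1-t/\tau_a)$. Choose the $\tau_a$ distinct, beyond all the zeros above, and so large that $0<\sigma_a<1$ at every crossing. Consider the pencil whose $2\times2$ blocks are

$$J_{aa}(t)=\omega_a(t)\begin{pmatrix}0&1\\-1&0\end{pmatrix}-\varepsilon\sigma_a(t)I,\qquad J_{ab}(t)=\varepsilon\begin{pmatrix}2&0\\0&0\end{pmatrix}\quad(a\ne b).$$

Near a crossing $t_0$, put $t=t_0+\varepsilon u$. By first order perturbation theory for a semisimple double eigenvalue [11], two eigenvalues have the form $i|\omega_a(t_0)|+\varepsilon w+o(\varepsilon)$, where $w$ runs over the eigenvalues of

$$\begin{pmatrix}i\beta_au-\sigma_a(t_0)&1\\1&i\beta_bu-\sigma_b(t_0)\end{pmatrix}.$$

Here $\beta_a\ne\beta_b$ are the slopes of $|\omega_a|$ and $|\omega_b|$ at $t_0$. This matrix has a positive eigenvalue at $u=0$, whereas both eigenvalues have negative real part for large $|u|$. For small $\varepsilon>0$, each crossing therefore yields two Hopf points.

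Near $\tau_a$, a simple non-real eigenvalue has real part $-\varepsilon\sigma_a(t)+O(\varepsilon^2)$, which yields one more. Altogether we have

$$2l(l-1)+l=n(n-1)/2$$

Hopf points, at distinct values of $t$.

The product of all pairwise sums of eigenvalues is a polynomial in $t$ of degree at most $n(n-1)/2$. It is not identically zero, since the pencil is stable at some $t$. Hence the values found are all of its zeros. No eigenvalue is real at any of them, so this pencil attains the degree bound and has no neutral saddle.

## 5. Conclusions

A pencil of even order $n$ can have $n(n-1)/2$ Hopf points, but a Gaussian pencil has only about $\pi n/8$ on average, together with $\pi/2$ times as many neutral saddles. With damping $s\le1/2$, the roots with negative $k$ still form the majority in expectation for large $n$. This supports controlling the sign of $k$ during an iteration, as is done in [14].

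Theorem 3.1 concerns expected counts for unstructured Gaussian matrices. It does not describe structured Jacobians such as that of the reactor model in [14], nor the basins of attraction of the two kinds of root under Newton's method.
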